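# The Richest Sets of Admissible Rows Recognized Without Error by Estimate Calculating Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimate calculating algorithms recognize two classes of binary rows without error, on all admissible tables, exactly when every row is closer to all rows of its own class than to any row of the other. We ask how large such classes can be. For two classes and every row length $n$ we find the exact maxima of the smaller size, the larger size and the product of the sizes. For $l$ classes satisfying the condition pairwise we describe all attainable exponential rates. If $\log l=o(n)$, the largest common size is $2^{c_ln+o(n)}$, where the constants $c_l$ are explicit and tend to a limit close to $0.66$. For $l\ge3$, systems of Hamming balls fall short of this size exponentially. For fixed $l$, the feature frequencies in a nearly richest system are asymptotically forced, up to order and complementation.

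*AMS Subj. Classification:* 62H30, 05D05, 94B65

*Key Words:* pattern recognition, monotone Boolean function, Hamming distance, isoperimetric inequality

## 1. Description of the model

Rows are points of the cube $E_n=\{0,1\}^n$, which we also regard as subsets of $\{1,\dots,n\}$. The Hamming distance is denoted by $\rho$.

For a monotone Boolean function $f$, let $\Gamma$ consist of the points that have a neighbour at which $f$ takes the other value. The ones and the zeros of $f$ at distance at least $\varphi$ from $\Gamma$ form the sets of admissible rows $D_1^\varphi$ and $D_0^\varphi$. Recognition on tables generated by monotone functions was studied by Terenkov [1] and Todorova [2].

We call a system $G=(G_1,\dots,G_l)$ of $l\ge2$ non-empty subsets of $E_n$ *faultless* if

$$\rho(x,y)<\rho(y,z)\qquad\text{for all }x,y\in G_i,\ z\in G_k,\ i\ne k. \tag{1}$$

For $l=2$ this is the condition $R(G)<0$ of [2, Theorem 1]. It is necessary and sufficient for the extremal estimate calculating algorithm to make no error on any pair of admissible tables. For larger $l$ it says that every two classes form such a pair. In clustering, (1) is known as strict separation [3].

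In [2] the richest faultless pair $(D_1^\varphi,D_0^\varphi)$ is sought for a given $f$. Our task is to find how rich a faultless system can be when the classes are chosen freely.

Suppose that $l=2$ and both diameters are required to be smaller than the distance between the classes. Then the answer follows from the theorems of Kleitman [4] and Harper [5]. Condition (1) is weaker, because its threshold changes with $y$. For example, it holds for $G_1=\{\emptyset,\{1,2\},\{3,4\}\}$ and $G_2=\{\{5,6,7\}\}$, where the diameter is 4 and the distance is 3. We know of no earlier determination of the largest sizes under (1), or of the rates for $l\ge3$ under either condition.

Sections 2 and 3 solve the problem on the exponential scale for $l$ classes. Section 4 gives exact values for two classes.

Logarithms written $\log$ are binary, $H$ is the binary entropy function, and $\mu(p)=\min(p,1-p)$.

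## 2. Criterion for attainable sizes

Let $\mathcal R_l$ be the set of vectors $(h_1,\dots,h_l)$ for which there is a random vector $p=(p_1,\dots,p_l)$ in $[0,1]^l$ with

$$0\le h_i\le \mathbb E H(p_i),\qquad 2\,\mathbb E\mu(p_i)\le \mathbb E|p_i-p_k|\quad\text{for all } i\ne k. \tag{2}$$

**Theorem 1.** *(a) For every faultless system in $E_n$, the vector $(n^{-1}\log|G_i|)_{i\le l}$ belongs to $\mathcal R_l$.*

*(b) There is an absolute constant $C$ with the following property. If $l\ge2$, $n\ge C\ln l$ and $h\in\mathcal R_l$, then some faultless system in $E_n$ has $\log|G_i|\ge nh_i-C\sqrt{n\ln l}$ for all $i$.*

For (a) we use a coordinate-by-coordinate coupling in the manner of Marton [6], with a second, antithetic copy of each class. For a single set of bounded average diameter, the optimal rate was found in [7]. Put

$$\eta(p,q)=\min(p+q,\,2-p-q)-\mu(p)-\mu(q).$$

This function is non-negative, and it is positive exactly when $p$ and $q$ lie strictly on opposite sides of $1/2$.

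**Lemma 1.** *Let $G$ be faultless and $0\le s\le n$. There are random rows $X^i,Y^i$, uniform on $G_i$ $(i\le l)$, with the following properties. Let $p_{ij}$ be the conditional probability of $X^i_j=1$ given $X^i_1,\dots,X^i_{j-1}$, and define $q_{ij}$ likewise for $Y^i$. Then the arrays $(p_{ij})$ and $(q_{ij})$ have the same distribution, the initial parts of length $s$ of the $2l$ rows are independent, and for $i\ne k$*

$$\sum_{j=1}^n\mathbb E\,[\,2\mu(p_{ij})+\eta(p_{ij},q_{ij})\,]\le\sum_{j=1}^n\mathbb E|p_{ij}-p_{kj}|+2s. \tag{3}$$

*Proof.* Generate the first $s$ coordinates of the $2l$ rows independently, each row with its correct distribution. At each step $j>s$ take a new variable $U_j$, uniform on $[0,1]$. For all $i$, put $X^i_j=1$ exactly when $U_j<p_{ij}$, and $Y^i_j=1$ exactly when $1-U_j<q_{ij}$. Each row is then uniform on its class. The substitution $U_j\mapsto1-U_j$ shows that the two arrays have the same distribution.

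Given the previous steps, for $j>s$ the event $X^i_j\ne X^k_j$ has probability $|p_{ij}-p_{kj}|$. The event $X^i_j\ne Y^i_j$ has probability $\min(p_{ij}+q_{ij},2-p_{ij}-q_{ij})$. By (1), $\rho(Y^i,X^i)<\rho(X^i,X^k)$ with probability one. Take expectations and allow an error of at most $s$ on each side for the first $s$ steps. Since $\mathbb E\mu(q_{ij})=\mathbb E\mu(p_{ij})$, we obtain (3). ■

*Proof of Theorem 1.* (a) Apply Lemma 1 with $s=0$ and put $p_i=p_{iJ}$, where $J$ is an independent uniform index in $\{1,\dots,n\}$. The chain rule for entropy gives $n\,\mathbb EH(p_i)=\log|G_i|$. The second condition in (2) follows from (3).

(b) Put $\tau=\sqrt{2n\ln(2l)}$ and $n_0=\lceil14\tau\rceil$. For a suitable $C$ we have $n_0\le n$. Form an $l\times n$ matrix $(p_{ij})$ with independent columns. The first $n_0$ columns are uniform on $\{0,1\}^l$, and the others are distributed as the vector $p$ in (2). Let

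$$T_{ik}=\sum_j\bigl(|p_{ij}-p_{kj}|-2\mu(p_{ij})\bigr),\qquad N_i=\sum_jH(p_{ij}).$$

Then $\mathbb ET_{ik}\ge7\tau$ for $i\ne k$, and $\mathbb EN_i\ge nh_i-n_0$. By Hoeffding's inequality, each of the $l^2$ conditions

$$T_{ik}\ge5\tau,\qquad N_i\ge nh_i-n_0-\tau$$

fails with probability at most $e^{-2\tau^2/n}=(2l)^{-4}$. Fix a matrix satisfying all of them.

Let $P_i$ be the product distribution on $E_n$ with $P_i(x_j=1)=p_{ij}$. Let $o_i$ be a vertex of the cube nearest to $p_{i\cdot}=(p_{ij})_{j\le n}$, and put $L_{ik}(x)=\sum_j\operatorname{sgn}(p_{ij}-p_{kj})\,x_j$. Define $G_i$ as the set of rows $x$ such that

$$\rho(x,o_i)\le\sum_j\mu(p_{ij})+\tau,\qquad L_{ik}(x)\ge L_{ik}(p_{i\cdot})-\tau\ \ (k\ne i),\qquad P_i(x)\le2^{-N_i+4\sqrt n}.$$

Under $P_i$, each of the first $l$ conditions fails with probability at most $(2l)^{-4}$, again by Hoeffding's inequality. The variable $-\log P_i(x)$ has mean $N_i$. Its variance is at most $3n$, because $u\log^2u<3/2$ on $(0,1]$. By Chebyshev's inequality the last condition fails with probability at most $3/16$. Hence $P_i(G_i)\ge1/2$, so $G_i$ is non-empty and

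$$\log|G_i|\ge N_i-4\sqrt n-1\ge nh_i-C\sqrt{n\ln l}.$$

Let $x,y\in G_i$ and $z\in G_k$ with $k\ne i$. Since $L_{ki}=-L_{ik}$,

$$\rho(x,y)\le2\sum_j\mu(p_{ij})+2\tau,\qquad \rho(y,z)\ge L_{ik}(y)-L_{ik}(z)\ge\sum_j|p_{ij}-p_{kj}|-2\tau.$$

Thus $\rho(y,z)-\rho(x,y)\ge T_{ik}-4\tau>0$, and the system is faultless. ■

## 3. Structure of the richest systems

Let $M(n,l)$ be the maximum of $\min_i|G_i|$ over faultless systems of $l$ classes in $E_n$. Put

$$t_i=\frac{|2i-l-1|}{l-1},\qquad \Phi_l(\lambda)=\frac1l\sum_{i=1}^l\Bigl[\log\bigl(1+2^{-\lambda(1+t_i)}\bigr)+\frac{\lambda t_i}2\Bigr],\qquad c_l=\min_{\lambda\ge0}\Phi_l(\lambda).$$

The function $\Phi_l$ is strictly convex and $\Phi_l'(0)=-1/2$. The mean of the $t_i$ is at least $1/2$, so $\Phi_l(\lambda)\ge\lambda/4$. Since $\Phi_l(0)=1$, the minimum is attained at a unique point of $(0,4]$, which we denote by $\lambda_l$. Put $a_i=1/(1+2^{\lambda_l(1+t_i)})<1/2$. The equation $\Phi_l'(\lambda_l)=0$ reads

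$$\sum_i(1+t_i)a_i=\frac12\sum_it_i. \tag{4}$$

Define an increasing vector $\pi$ by $\pi_i=a_i$ for $i\le(l+1)/2$ and $\pi_i=1-a_i$ otherwise. Let $\Pi$ consist of all permutations of $\pi$ and of $(1-\pi_i)_{i\le l}$.

As in Plotkin's bound [8], we will average the constraints over all pairs of classes. For $p\in[0,1]^l$ put

$$W(p)=\frac1{l-1}\sum_{i<k}|p_i-p_k|-\sum_i\mu(p_i),\qquad F(p)=lc_l-\sum_iH(p_i)-\lambda_lW(p).$$

**Lemma 2.** *We have $F(p)\ge0$, with equality exactly on $\Pi$. On $\Pi$ also $W(p)=0$ and $\sum_iH(p_i)=lc_l$.*

*Proof.* We may assume that $p_1\le\dots\le p_l$. Then

$$\frac1{l-1}\sum_{i<k}|p_i-p_k|=\sum_i\frac{2i-l-1}{l-1}\Bigl(p_i-\frac12\Bigr)\le\sum_it_i\Bigl(\frac12-\mu(p_i)\Bigr).$$

Equality holds exactly when $p_i\le1/2$ for $i<(l+1)/2$ and $p_i\ge1/2$ for $i>(l+1)/2$. Further,

$$H(a)-\beta a\le\log(1+2^{-\beta}), \tag{5}$$

with equality only at $a=1/(1+2^\beta)$. Applying (5) with $a=\mu(p_i)$ and $\beta=\lambda_l(1+t_i)$ gives $F(p)\ge0$.

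The equality conditions say that $p=\pi$, except that for odd $l$ the middle entry may be complemented. These are precisely the increasing vectors in $\Pi$. For them $W=0$ by (4), and the last assertion follows. ■

**Theorem 2.** *Every faultless system satisfies $\prod_i|G_i|\le2^{lc_ln}$. If $n\ge C\ln l$, then*

$$c_ln-C\sqrt{n\ln l}\le\log M(n,l)\le c_ln.$$

*The sequence $c_l$ is non-increasing and tends to*

$$c_\infty=\min_{\lambda\ge0}\Bigl[\int_0^1\log\bigl(1+2^{-\lambda(1+t)}\bigr)\,dt+\frac\lambda4\Bigr].$$

*Proof.* Summing the second condition of (2) over $i\ne k$ gives $\mathbb EW(p)\ge0$. By Lemma 2, every $h\in\mathcal R_l$ therefore has $\sum h_i\le lc_l$. Theorem 1(a) now gives the upper bounds.

For the lower bound let $p$ be a uniformly random permutation of $\pi$. Then $\mathbb EH(p_i)=c_l$, and $W(\pi)=0$ gives $2\mathbb E\mu(p_i)=\mathbb E|p_i-p_k|$. Hence $(c_l,\dots,c_l)\in\mathcal R_l$, and Theorem 1(b) applies.

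Deleting a class preserves (1), so $c_l=\lim_nn^{-1}\log M(n,l)$ is non-increasing. Finally, $\Phi_l$ converges uniformly on $[0,4]$ to the function defining $c_\infty$, and that function also attains its minimum on $[0,4]$. ■

In particular, $M(n,l)=2^{c_ln+o(n)}$ whenever $\log l=o(n)$. Numerically,

$$c_2=H(1/4)\approx0.811,\qquad c_3\approx0.740,\qquad c_4\approx0.731,\qquad c_\infty\approx0.660.$$

**Corollary 1.** *If $l\ge3$ and a faultless system consists of Hamming balls, then $\min_i|G_i|\le2^{H(1/6)n}$. Moreover $H(1/6)<c_\infty\le c_l$.*

*Proof.* Shrink all balls to the least radius $r$. Among any three centres, two are at distance $D\le2n/3$, and $D>2r$ because the balls are disjoint. Take $y$ on a shortest path between these centres, at distance $r$ from the first. It is at distance $2r$ from a point of its own ball and $D-2r$ from a point of the other. By (1), $4r<D$, so $r<n/6$ and the first assertion follows.

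For $\lambda>0$, Jensen's inequality shows that the function defining $c_\infty$ strictly exceeds $\log(1+2^{-3\lambda/2})+\lambda/4$. By (5) this is at least $H(1/6)$. At $\lambda=0$ the function equals 1. ■

The next theorem shows what takes the place of balls. Let $\theta_{ij}$ be the proportion of rows of $G_i$ whose $j$-th feature equals 1.

**Theorem 3.** *Fix $l$, let $n\to\infty$, and consider faultless systems with $\log\prod_i|G_i|\ge lc_ln-o(n)$. Then for every $\varepsilon>0$ the vector $(\theta_{1j},\dots,\theta_{lj})$ lies within distance $\varepsilon$ of $\Pi$ for all but $o(n)$ features $j$.*

For three classes, almost every feature thus has frequencies close to $0.172,\ 0.313,\ 0.828$ in some order, or to their complements.

*Proof.* We condition on a few random coordinates, as in the correlation rounding of [9]. Put

$$\Delta(p,q)=F(p)+F(q)+\lambda_l\sum_i\eta(p_i,q_i)\ge0.$$

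Arrange the features in a uniformly random order, let $j$ denote the position in this order, and apply Lemma 1 for each order. Summing (3) over $i\ne k$ and dividing by $2(l-1)$ gives

$$\sum_j\mathbb EW(p_{\cdot j})\ge\frac12\sum_{i,j}\mathbb E\eta(p_{ij},q_{ij})-ls.$$

Together with the chain rule and the hypothesis, this yields

$$\sum_j\mathbb E\Delta(p_{\cdot j},q_{\cdot j})\le o(n)+2\lambda_lls, \tag{6}$$

where the term $o(n)$ does not depend on $s$.

*Choice of $s$.* The numbers $g_j=\mathbb E\sum_iH(p_{ij})$ do not depend on $s$. They are non-increasing in $j$, since the order is uniform and conditioning does not increase entropy. The continuous function $|\sum_iH(p_i)-lc_l|$ vanishes wherever $F$ does. So (6) with $s=0$ gives

$$\xi=n^{-1}\sum_j|g_j-lc_l|\to0.$$

Now take $s=\lfloor n\sqrt\xi\rfloor=o(n)$. By monotonicity $g_{s+1}\le lc_l+\sqrt\xi$, and therefore

$$\sum_{j>s}(g_{s+1}-g_j)=o(n). \tag{7}$$

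*Passing to independent variables.* For $j>s$ let $\hat p_{ij}$ be the conditional expectation of $p_{ij}$ given the order and the first $s$ coordinates of $X^i$. Define $\hat q_{ij}$ likewise. By the symmetry of the order, $\mathbb E\sum_iH(\hat p_{ij})=g_{s+1}$. Since $H''\le-4$,

$$2\sum_i\mathbb E(p_{ij}-\hat p_{ij})^2\le g_{s+1}-g_j,$$

and the same holds for $q$. From (6), (7) and the uniform continuity of $\Delta$ we obtain

$$\sum_{j>s}\mathbb E\Delta(\hat p_{\cdot j},\hat q_{\cdot j})=o(n). \tag{8}$$

Given the order, the $2l$ entries of $(\hat p_{\cdot j},\hat q_{\cdot j})$ are independent. The mean of $\hat p_{\cdot j}$ is then the frequency vector of the feature in position $j$.

*Conclusion.* By (8) and Markov's inequality, it suffices to find $\gamma>0$ with the following property: if $(p,q)$ has independent entries and $\mathbb E\Delta(p,q)<\gamma$, then $\mathbb Ep$ is within distance $\varepsilon$ of $\Pi$.

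If there is no such $\gamma$, a weak limit of counterexamples is a product distribution supported on $\{\Delta=0\}$ with $\mathbb Ep\notin\Pi$. On $\{\Delta=0\}$, any $2l-1$ entries determine the remaining one. Indeed, the multiset of the numbers $\mu(p_i)$ is $\{a_1,\dots,a_l\}$, and $p_i$ lies on the same side of $1/2$ as $q_i\ne1/2$. The same holds with $p$ and $q$ exchanged. The support is a product set, so it must be a single point. Then $\mathbb Ep\in\Pi$, a contradiction. ■

## 4. The richest pairs of classes

Put $V(n,r)=\sum_{i\le r}\binom ni$, and for diameters at most $n-1$ put

$$K(n,2r)=V(n,r),\qquad K(n,2r+1)=2V(n-1,r).$$

**Theorem 4.** *For every $n\ge1$, the following hold for faultless pairs $(G_1,G_2)$ in $E_n$.*

*(a) The maximum of $\min(|G_1|,|G_2|)$ is $K(n,\lfloor(n-1)/2\rfloor)$.*

*(b) The maximum of $|G_1||G_2|$ is*

$$\begin{cases}V(n,r)^2,&n=4r+1\text{ or }n=4r+2,\\ 4V(n-1,r)^2,&n=4r+3,\\ V(n,r)\,V(n,r+1),&n=4r+4.\end{cases}$$

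*(c) The maximum of $|G_1|$ is $K(n,\lfloor2(n-1)/3\rfloor)$.*

*(d) For integers $0\le\beta\le\alpha\le n$, a pair with $|G_1|\ge V(n,\alpha)$ and $|G_2|\ge V(n,\beta)$ exists if and only if $3\alpha+\beta<n$.*

In the simplicial order, $x$ precedes $y$ if $|x|<|y|$, or if $|x|=|y|$ and the least element of $x\triangle y$ lies in $x$. Let $S(a)$ be its initial segment of length $a$. Call a pair of integers $(a,b)$ *$d$-close* if there are $X,Y\subseteq E_n$ with $|X|=a$, $|Y|=b$ and $\rho(x,y)\le d$ for all $x\in X$, $y\in Y$. We use three known results, for $0\le d\le n-1$.

**(K)** (Kleitman [4].) A set of diameter at most $d$ has at most $K(n,d)$ points. The set $S(K(n,d))$ has diameter $d$.

**(H)** (Harper [5]; see [10, §16].) If $(a,b)$ is $d$-close, one may take $X=S(a)$ and $Y=S(b)$. This is the usual two-set form. It holds because initial segments minimize neighbourhoods, their neighbourhoods are initial segments, and complementation reverses the order.

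**(MT)** (Matsumoto and Tokushige [11].) Suppose $|x\cup y|\le d$ for all $x\in X$, $y\in Y$. If $d=2r$, then $|X||Y|\le V(n,r)^2$. If $d=2r+1$, then $|X||Y|\le\max\{K(n,d)^2,\ V(n,r)V(n,r+1)\}$.

Initial segments are closed under taking subsets, and $|x\cup y|=\rho(x,y\setminus x)$. So, by (H), the bounds of (MT) apply to $ab$ for every $d$-close pair $(a,b)$.

Put $A=G_1$ and let $B$ consist of the complements of the rows of $G_2$. Write $e_X(y)=\max_{x\in X}\rho(x,y)$ and $X^{[d]}=\{y\in E_n:e_X(y)\le d\}$. Condition (1) becomes

$$e_A(y)+e_B(y)\le n-1\qquad\text{for all }y\in A\cup B. \tag{9}$$

The next lemma removes the dependence of the threshold on $y$. A related splitting, according to whether a member has a distant partner, is used for cross-intersecting families in [12].

**Lemma 3.** *If (9) holds and $d=\lfloor(n-1)/2\rfloor$, then $(|A|,|B|)$ is $d$-close.*

*Proof.* Since $2(d+1)\ge n$, condition (9) gives $A\cup B\subseteq A^{[d]}\cup B^{[d]}$. Let $y\in A\cap B$. If some $x\in A\cup B$ had $\rho(x,y)>d$, then $x$ would belong to neither $A^{[d]}$ nor $B^{[d]}$. Hence $A\cap B\subseteq A^{[d]}\cap B^{[d]}$. Adding the two cardinality inequalities gives

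$$|A|+|B|\le|A^{[d]}|+|B^{[d]}|.$$

So $|B|\le|A^{[d]}|$ or $|A|\le|B^{[d]}|$, and either inequality proves the lemma. ■

For the product, Lemma 3 is not sufficient when $n\equiv3\pmod4$.

**Lemma 4.** *If $n=4r+3$ and (9) holds, then $|A||B|\le K(n,2r+1)^2$.*

*Proof.* For $r=0$ this follows from Lemma 3 and (MT). Let $r\ge1$, and put

$$v=V(n,r),\qquad u=\binom{n-1}r,\qquad w=\binom{n-2}{r-1},\qquad K=K(n,2r+1)=v+u.$$

The segment $S(v)$ is the ball of radius $r$ about $\emptyset$. The segment $S(v+w)$ adds the $(r+1)$-sets containing $\{1,2\}$, and $S(K)$ adds all $(r+1)$-sets containing 1.

We will use the following standard fact. Let $\mathcal X,\mathcal Y$ be families of $r$-subsets of an $N$-set, $N\ge2r$, such that every member of $\mathcal X$ meets every member of $\mathcal Y$. Then

$$|\mathcal X|+|\mathcal Y|\le\binom Nr. \tag{10}$$

Indeed, for a random pair $(x,y)$ of disjoint $r$-sets, the events $x\in\mathcal X$ and $y\in\mathcal Y$ exclude each other.

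By symmetry assume $a=|A|\ge b=|B|$. We may also assume $a>K$. Let $b^*$ be the largest integer for which $(a,b^*)$ is $(2r+1)$-close. Then $|A^{[2r+1]}|\le b^*$, and $b\le b^*$ by Lemma 3.

*Case 1: $b^*\ge v+w$.* We argue as in the known size-sensitive estimates for cross-intersecting families [13]. By (H), no $(r+1)$-set of $S(a)$ is disjoint from an $(r+1)$-set of $S(b^*)$.

Since $\{2,\dots,r+2\}\in S(a)$, we have $b^*<K$. Since $S(b^*)\supseteq S(v+w)$, the segment $S(a)$ contains no $(r+1)$-set avoiding $\{1,2\}$. Consequently

$$S(a)\setminus S(K)=\{\{2\}\cup x:x\in\mathcal X\},\qquad S(b^*)\setminus S(v+w)=\{\{1\}\cup y:y\in\mathcal Y\},$$

where $\mathcal X,\mathcal Y$ are cross-intersecting families of $r$-subsets of $\{3,\dots,n\}$. By (10), $|\mathcal X|+|\mathcal Y|\le u-w$. Hence $a+b\le a+b^*\le2K$, and $ab\le K^2$.

*Case 2: $b^*<v+w$.* By (9), every $y\in A$ has $e_A(y)\le2r+1$ or $e_B(y)\le2r$. With $g=|B^{[2r]}|$ this gives $a\le v+w+g$. The pair $(b,g)$ is $2r$-close.

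If $b\le v$, then (MT) gives $bg\le v^2$, so

$$ab\le(v+w)v+v^2\le2v(v+w).$$

Suppose $v<b<v+w$. Then $S(b)\setminus S(v)=\{\{1\}\cup y:y\in\mathcal Y\}$ for a non-empty family $\mathcal Y$ of $r$-subsets of $\{2,\dots,n\}$. By (H), $S(g)$ omits every $r$-set disjoint from one of these $(r+1)$-sets. So $S(g)\subseteq S(v)$, and the $r$-sets of $S(g)$ avoiding 1 form a family $\mathcal X$ that cross-intersects $\mathcal Y$. By (10),

$$g\le v-u+|\mathcal X|\le v-|\mathcal Y|=2v-b.$$

Since $b<v+w\le2v$, we again obtain

$$ab\le b(3v+w-b)=2v(v+w)-(2v-b)(v+w-b)\le2v(v+w).$$

It remains to compare this with $K^2$. We have $w/u=r/(4r+2)<1/4$. For $1\le i\le r$ we have $\binom{n-1}{i-1}<\frac13\binom{n-1}i$, so $V(n-1,r)<3u/2$ and $v=2V(n-1,r)-u<2u$. Therefore

$$K^2-2v(v+w)\ge u^2+\tfrac32uv-v^2=(2u-v)\bigl(v+\tfrac u2\bigr)>0.\qquad■$$

*Proof of Theorem 4.* Let $d=\lfloor(n-1)/2\rfloor$.

(a) By Lemma 3 and (H), the shorter of the segments $S(|A|)$ and $S(|B|)$ has diameter at most $d$, so (K) gives the upper bound. The pair $A=B=S(K(n,d))$ satisfies (9) and attains it.

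(b) For $n=4r+1$ and $n=4r+2$ the bound follows from Lemma 3 and (MT). For $n=4r+3$ it is Lemma 4. In these three cases the pair from (a) attains it.

Let $n=4r+4$, $u=\binom{n-1}r$ and $K=K(n,2r+1)\ge2u$. Then

$$V(n,r)V(n,r+1)=(K-u)(K+3u)>K^2,$$

so Lemma 3 and (MT) again give the bound. It is attained when $A$ and $B$ are concentric balls of radii $r+1$ and $r$.

(c) Let $x,y\in A$ realize the diameter $D$ of $A$, and let $z\in B$. One of $x,y$ is at distance at least $D/2$ from $z$. So (9) gives $3D/2\le n-1$, and (K) gives the bound. For $D=\lfloor2(n-1)/3\rfloor$, the pair $A=S(K(n,D))$, $B=\{\emptyset\}$ attains it, because $D+\lceil D/2\rceil\le n-1$.

(d) If $3\alpha+\beta<n$, concentric balls of radii $\alpha$ and $\beta$ satisfy (9).

Conversely, suppose a pair of the stated sizes exists. Since $V(n,\alpha)>K(n,D)$ whenever $2\alpha>D$, part (c) gives $3\alpha\le n-1$. Assume that $3\alpha+\beta\ge n$. Then $\alpha\ge1$, and by (9)

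$$A\subseteq A^{[2\alpha-1]}\cup B^{[\alpha+\beta-1]}.$$

Every $\alpha$-set is disjoint from some $\alpha$-set and from some $\beta$-set. By (H), each of the two sets on the right therefore has at most $V(n,\alpha-1)$ points. Thus $V(n,\alpha)\le2V(n,\alpha-1)$. This is impossible, since $\binom ni>2\binom n{i-1}$ for $1\le i\le\alpha$. ■

## 5. Concluding remarks

For $n\ge4$, the maximum in Theorem 4(b) is attained within the model of [2], by the sets $D_1^\varphi,D_0^\varphi$ of a monotone function.

- For $n=4r+1$, let $f(x)=1$ exactly when $|x|\ge2r+1$, and take $\varphi=r$.
- For $n=4r+2$, let $f$ be 1 above the middle layer, 0 below it, and $x_1\oplus\dots\oplus x_{2r+1}$ on it. Then $\Gamma$ is the union of the three middle layers. Take $\varphi=r$.
- For $n=4r+3$, add an inessential variable to the previous function and keep $\varphi=r$.
- For $n=4r+4$, let $f(x)=1$ exactly when $|x|\ge2r+2$, and take $\varphi=r+1$.

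Hence arbitrary pairs of classes achieve no larger product than pairs generated by monotone functions.

Theorem 4 does not list all attainable pairs of sizes. For even $n$ and $a,b\le K(n,n/2)$, the positive sizes $(a,b)$ are attainable exactly when they are $(n/2-1)$-close. Necessity is Lemma 3, and sufficiency follows by putting $A=S(a)$ and $B=S(b)$ in (9). We do not know whether initial segments realize every attainable pair of sizes. The subexponential factor in $M(n,l)$ for $l\ge3$, and the optimal rate for exponentially many classes, also remain open.

## References

[1] V. I. Terenkov, The accuracy of algorithms for calculating estimates for tables generated by monotonic Boolean functions, *USSR Comput. Math. Math. Phys.* 13 (1973), no. 6, 315–323.

[2] M. Todorova, Research of the estimate calculating algorithms on one class of tables generated by the multidimensional Boolean functions, *Math. Balkanica (N.S.)* 25 (2011), fasc. 1–2.

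[3] M.-F. Balcan, A. Blum, S. Vempala, A discriminative framework for clustering via similarity functions, *Proc. STOC* (2008), 671–680.

[4] D. J. Kleitman, On a combinatorial conjecture of Erdős, *J. Combin. Theory* 1 (1966), 209–214.

[5] L. H. Harper, Optimal numberings and isoperimetric problems on graphs, *J. Combin. Theory* 1 (1966), 385–393.

[6] K. Marton, A simple proof of the blowing-up lemma, *IEEE Trans. Inform. Theory* 32 (1986), 445–446.

[7] R. Ahlswede, I. Althöfer, The asymptotic behavior of diameters in the average, *J. Combin. Theory Ser. B* 61 (1994), 167–177.

[8] M. Plotkin, Binary codes with specified minimum distance, *IRE Trans. Inform. Theory* 6 (1960), 445–450.

[9] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proc. SODA* (2012), 373–387.

[10] B. Bollobás, *Combinatorics*, Cambridge University Press, 1986.

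[11] M. Matsumoto, N. Tokushige, A generalization of the Katona theorem for cross $t$-intersecting families, *Graphs Combin.* 5 (1989), 159–171.

[12] P. Borg, The maximum sum and maximum product of sizes of cross-intersecting families, arXiv:1102.0667.

[13] P. Frankl, A. Kupavskii, A size-sensitive inequality for cross-intersecting families, *European J. Combin.* 62 (2017), 263–271.
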